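# Safe Value Functions Without a Bound on the Time to Failure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalizing failure is the simplest way to build safety into a discounted control problem. Massiani, Heim, Solowjow, and Trimpe proved that a finite penalty makes all optimal controllers safe, provided that every unviable state fails within a fixed time. This assumption excludes systems as simple as a torque-limited pendulum. We replace it by a first-order condition on the adjoint equation, which is vacuous when the time to failure is bounded. For smooth nonlinear dynamics in continuous or discrete time, the condition yields a finite penalty for every Lipschitz reward. We also find the exact amount of discounting that saturated unstable linear systems tolerate. With $n$ unstable modes of slowest rate $\mu$, the critical discount exponent is $\mu$ on compact subsets of the interior of the viability kernel, and $\mu/n$ on the whole kernel. For the pendulum, we obtain a necessary and sufficient condition on the whole kernel.

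## I. Introduction

Failure penalties let a designer hand a safety-constrained task to an unconstrained solver. Massiani et al. [1] call the resulting value function a *safe value function* (SVF) if its optimal controllers avoid failure and solve the constrained task. Their main theorem says that every large enough penalty gives an SVF when the time to failure outside the viability kernel is uniformly bounded.

Unstable systems with limited actuation typically violate this bound. A pendulum released just beyond the angle that its motor can hold must fall, but the fall can take arbitrarily long. Discounting then makes any fixed penalty arbitrarily weak. Finding higher-order conditions for such dynamics is posed as an open question in [1, Section VII].

Our approach is to repair failing trajectories. If a trajectory fails at time $T$, we look for a safe one whose return differs by $O(e^{-\lambda T})$, where $\lambda$ is the discount exponent. This is the order of the discounted penalty, so a finite penalty then suffices. We prove three results.

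1. A first-order condition guarantees such repairs for nonlinear systems (Theorem 1). For small $\lambda$, it holds in the interior of the kernel for every stabilizable linear system with convex constraints around the origin (Proposition 1).
2. For saturated unstable linear systems, the condition is also necessary. Safety on the whole kernel has a second threshold, which we compute (Theorem 2).
3. The pendulum $\ddot\theta=\sin\theta+u$ with $|u|\le a<1$ has an SVF for every Lipschitz reward if and only if $\lambda<(1-a^2)^{1/4}$ (Theorem 3).

### A. Related Work

The closest result is [1, Theorem 2]. Thomas, Luo, and Ma [2] obtain a penalty under a similar bound on the time to failure. Later work derives penalties from the diameter and controllability of a Markov decision process [3], adds entropy regularization [4], or changes the Bellman operator [5]. The analyses in [4] and [5] use finite state spaces, where slow failure of the kind considered here does not arise for deterministic dynamics. Conditions on the discount are also known to govern the stability of optimal controllers [6].

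Replacing an infeasible trajectory by a nearby feasible one is a classical technique [7], [8], also available on infinite horizons [9]. Those results assume an inward-pointing condition, under which the entire constraint set is viable. We are concerned with kernels smaller than the constraint set. De Doná and Lévine [10] describe the boundaries of such kernels by a Pontryagin-type principle. Our condition concerns the growth rate of the associated costates.

Several ingredients of the proofs are known. Exact penalization from an error bound is standard [11], as is the derivation of error bounds from Ekeland's principle [12], [13]. Abnormal multipliers are a known obstruction to feasible approximation on a fixed horizon [14]. Our rescaling argument is modeled on that of Sacker and Sell [15], who derive uniform estimates from the absence of bounded solutions. The bang-bang description of the kernel in Section V is classical; see [16]. The new results are the horizon-independent repair estimate, the penalty theorem that follows from it, and the thresholds.

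### B. Outline

Sections II and III give the setting and the problem. Section IV contains the main result. Section V treats linear systems, Section VI treats two nonlinear examples, and Section VII discusses what remains open. The appendices contain the two longer proofs and the discrete-time case.

## II. Preliminaries and Notations

We work in continuous time until Appendix C. The letters $c$ and $C$ denote positive constants that may change from line to line.

### A. Dynamical Systems

Consider
$$\dot x=f(x,u),\qquad x\in\mathbb R^n,\quad u\in\mathcal U,$$
where $\mathcal U\subset\mathbb R^m$ is compact and $f$ and $D_xf$ are continuous. A *control* is a measurable map $u:[0,\infty)\to\mathcal U$, and $\phi_x^u$ is its trajectory from $x$. A feedback law is judged through the controls it generates.

### B. Safety and Viability

Let $h=(h_1,\dots,h_l)$ be of class $C^1$. The failure set is $\mathcal X_F=\{\min_i h_i\le0\}$. We assume that $K=\{h\ge0\}$ is compact, with vector inequalities read componentwise.

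Only the values of $f$ near $K$ matter. After a cutoff away from $K$, we may regard $f$ and $D_xf$ as bounded and uniformly continuous. We write $\|g\|_1=\sup(|g|+|D_xg|)$.

The time to failure $t_f(x,u)\in[0,\infty]$ is the first time at which $\phi_x^u$ meets $\mathcal X_F$. The control is *safe for $x$* if $t_f=\infty$. The viability kernel $\mathcal X_V$ is the set of states that have a safe control, and $\mathcal X_U$ is its complement. Controls can be concatenated, so a trajectory that enters $\mathcal X_U$ stays there until it fails.

### C. Optimality

The reward $r:K\times\mathcal U\to\mathbb R$ satisfies $|r|\le R$ and is $L$-Lipschitz for the distance $|x-x'|+|u-u'|$. Fix $\lambda>0$ and write $\tau=1/\lambda$. The return and the discounted risk are
$$G(x,u)=\int_0^{t_f}e^{-\lambda t}\,r(\phi_x^u(t),u(t))\,dt,\qquad \rho(x,u)=e^{-\lambda t_f}.$$

## III. Problem Statement: Penalizing Slow Failures

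For $x\in\mathcal X_V$ and $p\ge0$, the constrained and penalized value functions are
$$V(x)=\sup_{u\text{ safe for }x}G(x,u),\qquad V_p(x)=\sup_u\,[G(x,u)-p\,\rho(x,u)].$$

**Definition 1.** Let $\mathcal X_0\subset\mathcal X_V$. We call $V_p$ *safe on $\mathcal X_0$* if $G(x,u)-p\rho(x,u)<V(x)$ for all $x\in\mathcal X_0$ and all $u$ unsafe for $x$.

In that case $V_p=V$ on $\mathcal X_0$, and the two problems have the same maximizers from every state of $\mathcal X_0$. With $\mathcal X_0=\mathcal X_V$, this makes $V_p$ an SVF in the sense of [1]. A smaller $\mathcal X_0$ represents the support of the initial distribution. We do not assume that the suprema are attained.

Define
$$p^\star(\mathcal X_0)=\sup\left\{\frac{(G(x,u)-V(x))^+}{\rho(x,u)}:\ x\in\mathcal X_0,\ u\text{ unsafe for }x\right\},$$
with $\sup\emptyset=0$. If $p>p^\star(\mathcal X_0)$, then $V_p$ is safe on $\mathcal X_0$. If $p<p^\star(\mathcal X_0)$, then $V_p>V$ somewhere on $\mathcal X_0$.

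The theorem of [1] gives $p^\star(\mathcal X_V)<\infty$ under the following hypothesis.

**Assumption 1** ([1]). There is $T_f<\infty$ such that $t_f(x,u)\le T_f$ for all $x\in\mathcal X_U$ and all $u$.

**Problem 1.** When is $p^\star(\mathcal X_0)$ finite without Assumption 1?

**Remark 1.** Some regularity of the reward is needed. Let $r$ be the indicator of $\mathcal X_U$. Then $V=0$, and a trajectory that spends time $S$ in $\mathcal X_U$ before failing has $G/\rho=\tau(e^{\lambda S}-1)$. For this reward, a finite penalty exists only if these times are bounded.

## IV. Main Result

We first reduce Problem 1 to a property of the dynamics alone. We then give a condition that implies this property.

### A. Safety Through Repair

For two controls applied from the same state $x$, set
$$d_T(u,v)=\int_0^Te^{\lambda(T-t)}\big(|\phi_x^u(t)-\phi_x^v(t)|+|u(t)-v(t)|\big)\,dt .$$
The *repair cost* of $\mathcal X_0$ is
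$$\Gamma(\mathcal X_0)=\sup_{x\in\mathcal X_0}\ \sup_{u\text{ unsafe for }x}\ \inf_{v\text{ safe for }x}d_{t_f(x,u)}(u,v).$$

**Lemma 1.** If $\Gamma(\mathcal X_0)$ is finite, then $p^\star(\mathcal X_0)\le L\,\Gamma(\mathcal X_0)+R\tau$.

*Proof.* Let $u$ fail at time $T$ and let $v$ be safe. Use the Lipschitz bound before $T$ and $|r|\le R$ afterwards. This gives
$$G(x,u)-V(x)\le G(x,u)-G(x,v)\le e^{-\lambda T}\big(L\,d_T(u,v)+R\tau\big).\qquad\blacksquare$$

### B. The First-Order Condition

An *arc* on a closed interval $I$ consists of a Lipschitz curve $x:I\to K$ and a measurable family of probability measures $\pi_t$ on $\mathcal U$ such that $\dot x=\int f(x,w)\,\pi_t(dw)$ almost everywhere. We write $F(t)=\int D_xf(x(t),w)\,\pi_t(dw)$. If $f$ is affine in the control and $\mathcal U$ is convex, arcs are ordinary trajectories.

**Definition 2.** A *multiplier* of an arc consists of a locally bounded measurable $q:I\to\mathbb R^n$ and locally finite nonnegative measures $\nu=(\nu_1,\dots,\nu_l)$ on $I$ with the following properties.

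1. Each $\nu_i$ is carried by $\{t:h_i(x(t))=0\}$.
2. For all $s<t$ in $I$,
$$q(s)=q(t)+\int_s^tF^\top q\,d\sigma+\int_{[s,t)}Dh(x)^\top d\nu.\tag{1}$$
3. For almost every $t$, we have $q\cdot\dot x=\max_{w\in\mathcal U}q\cdot f(x,w)$.
4. If $I$ has a right endpoint $b$, then $q(b)=Dh(x(b))^\top\nu(\{b\})$.

Its size is $N(t)=|q(t)|+|\nu|([t,t+1]\cap I)$, where $|\nu|=\sum_i\nu_i$. It is *$\lambda$-bounded* if $\sup_Ie^{\lambda t}N(t)<\infty$.

These are the abnormal multipliers of the maximum principle. They do not involve the reward.

**Definition 3 (First-order condition).** Let $Y\subset K$ be compact. Consider the arcs with values in $Y$ that are defined

- on $\mathbb R$,
- on $(-\infty,0]$, or
- on $[0,\infty)$, with $x(0)\in\overline{\mathcal X_0}$.

Condition $\mathcal F(Y,\mathcal X_0)$ holds if none of these arcs has a nonzero $\lambda$-bounded multiplier.

To interpret the condition, note that the backward growth of $q$ measures how much more an early correction achieves than a late one. Discounting makes early corrections more expensive, at rate $\lambda$. The first two types of arcs satisfy the condition when every nonzero multiplier grows backward faster than that. The third type excludes initial states that already lie on a barrier.

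The condition is needed only where slow failures occur. Consider the trajectories from $\mathcal X_0$ that spend at least time $S$ in $\mathcal X_U$ before failing. Let $Y_S$ be the closure of the set of all states they visit before failure, and put
$$Y_\infty=\bigcap_{S>0}Y_S .$$
The sets $Y_S\subset K$ are compact and decrease with $S$. Under Assumption 1, $Y_\infty$ is empty.

### C. A Finite Penalty Suffices

The main step is to postpone failure slightly, at a cost that is independent of the horizon.

**Lemma 2 (Postponing failure).** Assume $\mathcal F(Y,\mathcal X_0)$. There are $\eta\in(0,1)$ and $C_1$ such that the following holds for every dynamics $\tilde f$ as in Section II with $\|\tilde f-f\|_1\le\eta$.

Let $x\in\mathcal X_0$, $T\ge1/\eta$, and $\beta\in(0,\eta]$. Suppose that on $[0,T]$ the trajectory $\phi_x^u$ satisfies $h\ge\beta$ and stays within distance $\eta$ of $Y$. Then there is a control $v$ such that
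$$h(\phi_x^v)\ge\beta\ \text{ on }[0,T+\eta^2],\qquad d_{T+\eta^2}(u,v)\le C_1\eta .$$

*Proof.* See Appendix A. ∎

**Theorem 1.** Let $\mathcal X_0\subset\mathcal X_V$.

(i) If $\mathcal F(Y_\infty,\mathcal X_0)$ holds, then $\Gamma(\mathcal X_0)<\infty$. Hence, for every Lipschitz reward, $V_p$ is safe on $\mathcal X_0$ whenever
$$p>L\,\Gamma(\mathcal X_0)+R\tau .$$

(ii) If $\mathcal F(K,\mathcal X_0)$ holds, then a single bound on the repair cost is valid for all $\tilde f$ with $\|\tilde f-f\|_1$ small enough. It applies to those states of $\mathcal X_0$ that are viable for $\tilde f$.

*Proof.* (i) Apply Lemma 2 with $Y=Y_\infty$. By compactness, there is $S\ge1/\eta$ such that $Y_S$ lies within distance $\eta$ of $Y_\infty$. If $Y_\infty$ is empty, this means that $Y_S$ is empty. Put $D=\operatorname{diam}K+\operatorname{diam}\mathcal U$.

Let $u$ fail from $x\in\mathcal X_0$ at time $t_f$. If $t_f\le S$, every safe $v$ satisfies $d_{t_f}(u,v)\le D\tau e^{\lambda S}$. Otherwise, fix $T\in(S,t_f)$ and choose $\beta\in(0,\eta]$ with $h(\phi_x^u)\ge\beta$ on $[0,T]$.

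Set $u_0=u$ and $T_j=T+j\eta^2$. Suppose that $u_j$ keeps $h\ge\beta$ on $[0,T_j]$. We distinguish two cases.

- If $\phi_x^{u_j}(T_j-S)$ is viable, stop. Let $v$ follow $u_j$ until time $T_j-S$ and a safe control afterwards.
- Otherwise, the trajectory spends at least time $S$ in $\mathcal X_U$ before failing. It therefore lies in $Y_S$ on $[0,T_j]$. Lemma 2 gives a control $u_{j+1}$ that keeps $h\ge\beta$ on $[0,T_{j+1}]$, with $d_{T_{j+1}}(u_j,u_{j+1})\le C_1\eta$.

Measured with the weight $e^{-\lambda t}$, these changes sum to at most
$$C_1\eta\sum_{j\ge1}e^{-\lambda T_j}\le\frac{C_1\tau}{\eta}\,e^{-\lambda T}.\tag{2}$$
If the construction never stops, then $u_j$ converges in $L^1_{\rm loc}$ to a control $v$. By Gronwall's inequality, the trajectories converge locally uniformly. Thus $h(\phi_x^v)\ge\beta$ for all time.

In either case $v$ is safe. We use (2) on $[0,T-S]$ and the bound $D$ on $[T-S,t_f]$ to obtain
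$$d_{t_f}(u,v)\le e^{\lambda(t_f-T)}\,\tau\,\big(C_1/\eta+De^{\lambda S}\big).$$
Letting $T\uparrow t_f$ gives $\Gamma(\mathcal X_0)\le\tau(C_1/\eta+De^{\lambda S})$. Lemma 1 gives the statement on $V_p$.

(ii) Repeat the argument for $\tilde f$ with $Y=K$ and $S=1/\eta$. The distance requirement in Lemma 2 is now automatic. ∎

**Remark 2.** Under Assumption 1, the hypothesis of (i) is vacuous for $\mathcal X_0=\mathcal X_V$, and we recover the finite threshold of [1, Theorem 2]. The construction then stops at $j=0$. Comparing the returns of $u$ and $v$ directly gives $p^\star\le2R\tau e^{\lambda S}$, with no use of the smoothness of $f$ or $r$.

## V. Critical Discounting for Linear Systems

In this section $f(x,u)=Ax+Bu$, and $\mathcal U$ is convex with $0$ in its interior. Each $h_i$ is concave, and $h(0)>0$. This includes polytopic constraints.

### A. Mild Discounting Is Enough

**Proposition 1.** If $(A,B)$ is stabilizable, there is $\lambda_0>0$ such that $\mathcal F(K,\mathcal X_0)$ holds for all $\lambda<\lambda_0$ and all compact $\mathcal X_0\subset\operatorname{int}\mathcal X_V$.

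*Proof.* Let $(q,\nu)$ be a $\lambda$-bounded multiplier of an arc $(x,u)$ from Definition 3. If $I=(-\infty,0]$, extend $q$ and $\nu$ by zero to $t>0$. Property 4 shows that (1) still holds. In all cases, $q(t)\to0$ as $t\to\infty$.

The maximum condition gives $q\cdot Bu\ge c|B^\top q|$. Where $h_i(x)=0$, concavity gives $-\nabla h_i(x)\cdot x\ge h_i(0)$. Therefore
$$d\kappa:=q\cdot Bu\,dt-\sum_i\nabla h_i(x)\cdot x\,d\nu_i\ \ge\ c\,\big(|B^\top q|\,dt+d|\nu|\big).$$
By (1) and the product rule,
$$\psi(t):=-q(t)\cdot x(t)=\kappa([t,\infty)).$$

Choose $H$ such that $A+BH$ is Hurwitz, and write (1) as
$$-dq=(A+BH)^\top q\,dt+\big(Dh^\top d\nu-H^\top B^\top q\,dt\big).$$
Variation of constants gives, for some $\alpha>0$,
$$|q(t)|\le C\int_{[t,\infty)}e^{-\alpha(s-t)}\,d\kappa(s).\tag{3}$$
In particular, the multiplier vanishes if $\psi$ does.

Since $K$ is bounded, (3) gives $C_2\ge1$, depending only on the system, such that for all $S>0$,
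$$\psi(t)\le C_2\big(\psi(t)-\psi(t+S)\big)+C_2e^{-\alpha S}\psi(t).$$
Fix $S$ with $C_2e^{-\alpha S}\le1/2$, and define $\lambda_0$ by $e^{-\lambda_0S}=1-1/(2C_2)$. Then $\psi(t+S)\le e^{-\lambda_0S}\psi(t)$. If $I$ is unbounded below and $\lambda<\lambda_0$, it follows that
$$0\le\psi(t)\le e^{-j\lambda_0S}\psi(t-jS)\le Ce^{-\lambda t}e^{-j(\lambda_0-\lambda)S}\longrightarrow0\quad(j\to\infty).$$

It remains to treat $I=[0,\infty)$, where the argument works for every $\lambda>0$. Let $(y,v)$ be any safe trajectory. By the maximum condition and concavity,
$$d\big[q\cdot(y-x)\big]=q\cdot B(v-u)\,dt-\sum_i\nabla h_i(x)\cdot(y-x)\,d\nu_i\le0 .$$
The function $q\cdot(y-x)$ tends to zero, so $q(0)\cdot(y(0)-x(0))\ge0$ for every $y(0)\in\mathcal X_V$. Since $x(0)$ is an interior point, $q(0)=0$. Hence $\psi(0)=0$, and $\psi$ vanishes. ∎

Theorem 1 now gives a finite penalty for these systems. By part (ii), one penalty also serves all sufficiently close nonlinear systems.

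### B. Two Sharp Thresholds

We now take $\mathcal U=[-1,1]^m$ and assume that
$$\mu:=\min\{\operatorname{Re}\sigma:\ \sigma\text{ an eigenvalue of }A\}>0 .$$
We also assume that $(A,b_i)$ is controllable for each column $b_i$ of $B$. For a single input, this is ordinary controllability. Define
$$z(u)=-\int_0^\infty e^{-At}Bu(t)\,dt,\qquad Z=\{z(u):u\text{ a control}\}.$$
The set $Z$ is compact and convex. We assume $h>0$ on $Z$, so that safety is limited by saturation.

The trajectory of $u$ from $z(u)$ stays in $Z$. From any other state $x$, it differs by $e^{At}(x-z(u))$ and is unbounded. Thus $u$ is safe exactly for $z(u)$, and $\mathcal X_V=Z$. States just outside $Z$ can survive arbitrarily long, so Assumption 1 always fails here.

**Theorem 2.** In this setting, the following hold.

(i) Let $\mathcal X_0\subset\operatorname{int}Z$ be compact and nonempty. The following three statements are equivalent:

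- $p^\star(\mathcal X_0)<\infty$ for every Lipschitz reward;
- $\mathcal F(K,\mathcal X_0)$ holds;
- $\lambda<\mu$.

(ii) If $\lambda<\mu/n$, then $\Gamma(\mathcal X_V)<\infty$, so every Lipschitz reward has an SVF for all large $p$. If $\lambda>\mu/n$, then $p^\star(\mathcal X_V)=\infty$ for the reward $r=1-u_1^2$.

*Proof.* See Appendix B. ∎

For $\mu/n<\lambda<\mu$, each interior state therefore has a finite penalty, while there may be none that serves the whole kernel.

## VI. Safe Value Functions and Choosing the Discount

We give two nonlinear examples. In the first, the threshold for the whole kernel can be found exactly. The second shows why Theorem 1 needs a condition on the initial states.

### A. The Torque-Limited Pendulum

Consider
$$\dot\theta=\omega,\qquad\dot\omega=\sin\theta+u,\qquad|u|\le a,\qquad 0<a<1,$$
with failure when $|\theta|\ge\pi/2$ or $|\omega|\ge3$. Put $\theta_*=\arcsin a$ and $\mu=\sqrt{\cos\theta_*}=(1-a^2)^{1/4}$.

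**Theorem 3.** If $\lambda<\mu$, every Lipschitz reward has an SVF for all large $p$. If $\lambda\ge\mu$, there is a Lipschitz reward with $V_p(0,0)>V(0,0)$ for every $p$.

*Proof.* On $[-\pi/2,\pi/2]$, define
$$s(\theta)=-\operatorname{sign}(\theta-\theta_*)\Big(2\int_{\theta_*}^{\theta}(\sin\vartheta-a)\,d\vartheta\Big)^{1/2}.$$
This function is smooth and satisfies $ss'=\sin\theta-a$. Moreover, $s'\le-c<0$, $s'(\theta_*)=-\mu$, and $|s|\le\sqrt{2\pi}<3$. In the coordinate $z=\omega-s(\theta)$, the dynamics are
$$\dot\theta=s(\theta)+z,\qquad\dot z=-s'(\theta)z+(u+a).\tag{4}$$

*The kernel.* If $z>0$, then $z$ grows exponentially until failure. If $z=0$, the control $-a$ is safe. The same holds under the symmetry $(\theta,\omega,u)\mapsto-(\theta,\omega,u)$.

A trajectory cannot fail while it stays in the strip $-s(-\theta)\le\omega\le s(\theta)$. Indeed, $|\omega|<3$ there, and reaching $\theta=\pi/2$ requires $\omega\ge0>s(\pi/2)$. The case $\theta=-\pi/2$ is symmetric. Hence $\mathcal X_V$ is the part of this strip with $|\theta|<\pi/2$.

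*The rate of escape.* Consider a trajectory with $z(0)\ge0$ that fails at time $T$. By (4), $\dot z\ge cz$, so $z$ is nondecreasing and $\int_0^Tz\le C$. Also,
$$\tfrac{d}{dt}|\theta-\theta_*|\le-c|\theta-\theta_*|+z ,$$
so $\int_0^T|\theta-\theta_*|\le C$. Thus $\int_t^Ts'(\theta)=-\mu(T-t)+O(1)$, uniformly over such trajectories. By (4),
$$z(t)\le z(T)\exp\int_t^Ts'(\theta)=z(T)\,e^{-\mu(T-t)+O(1)},\tag{5}$$
with equality if $u=-a$.

*The case $\lambda<\mu$.* Take an unsafe trajectory from $\mathcal X_V$, and move the time origin to its last viable time. By symmetry, assume $z(0)=0$. We repair it by applying $-a$ from that time on.

The repaired angle solves $\dot{\bar\theta}=s(\bar\theta)$, and the repaired velocity is $\bar\omega=s(\bar\theta)$. Hence
$$|\theta-\bar\theta|(t)\le\int_0^te^{-c(t-\sigma)}z(\sigma)\,d\sigma\le Cz(t),\qquad|\omega-\bar\omega|(t)\le Cz(t).$$
Equation (4) also gives $\int_0^t|u+a|\le z(t)$. By (5), all three quantities are $O(e^{-\mu(T-t)})$. Summing over unit intervals with weight $e^{\lambda(T-t)}$ gives $\Gamma(\mathcal X_V)<\infty$, and Lemma 1 applies.

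*The case $\lambda\ge\mu$.* Take $r=\max(z,0)$, so that $V=0$. From $(0,0)$, the constant control $a$ is unsafe. By the mirror image of (4), it cannot cross the lower edge of the strip, so it crosses the upper edge. Switch to $-a$ when $z=\varepsilon$, and call that time $0$.

At failure, $z(T)\ge\min\{-s(\pi/2),\,3-\sqrt{2\pi}\}>0$. The equality in (5) gives $T\to\infty$ as $\varepsilon\to0$, and
$$\frac G\rho\ge c\int_0^Te^{(\lambda-\mu)(T-t)}\,dt\ge cT\longrightarrow\infty.\qquad\blacksquare$$

### B. An Initial State Where No Discount Works

Consider
$$\dot x_1=x_1+u,\qquad\dot x_2=2x_2(1-x_2)+u,\qquad u\in[0,1],$$
with $K=[-1,1]\times[-1,2]$, failure on $\partial K$, and $r=x_2$. From the origin, only $u=0$ is safe, so $V(0)=0$.

Apply $u=1$ for a short time $\varepsilon$ and $u=0$ afterwards. At time $\varepsilon$, both coordinates lie in $[\varepsilon,2\varepsilon]$. Failure occurs after time $\log(1/(2\varepsilon))$, whereas $x_2\ge1/2$ from time $\varepsilon+\frac12\log(1/\varepsilon)$ on. Hence $G/\rho\ge c\,\varepsilon^{-\lambda/2}$, and $p^\star(\{0\})=\infty$ for every $\lambda>0$.

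## VII. Discussion and Outlook

For Lipschitz rewards, a finite penalty does not require a bounded time to failure. It is enough that discounting be slow compared with the instability along barriers, in the sense of Definition 3. In Theorems 2 and 3, increasing the penalty cannot compensate for discounting beyond the threshold. A designer should therefore choose the discount before tuning the penalty.

Several questions remain. The constant in Theorem 1 comes from compactness and is not explicit. We have proved the first-order condition necessary only in the setting of Theorem 2. Without Assumption 1, our results on the whole kernel cover that setting and the pendulum, and Section VI-B shows that a general statement needs further hypotheses. We have not treated the borderline case $\lambda=\mu/n$ with $n\ge2$, or stochastic dynamics.

## Appendix

### A. Proof of Lemma 2

We use three standard results.

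- *Ekeland's principle* [12]. Let $E\ge0$ be continuous on a complete metric space. For every point $u$ and every $\eta>0$, there is $v$ with $d(u,v)\le E(u)/\eta$ that minimizes $E+\eta\,d(v,\cdot)$.
- *The minimax theorem* [17]. Suppose that a real function is convex in a variable ranging over a convex set, and continuous and concave in a variable ranging over a compact convex set. Then $\inf\max=\max\inf$.
- *Compactness of relaxed controls* [18]. Every sequence of controls $v_k$ has a subsequence for which the measures $\delta_{v_k(t)}\,dt$ converge weakly, on compact time intervals, to some $\pi_t\,dt$.

Steps 1 and 2 concern fixed data $(\eta,\tilde f,x,T,\beta,u)$ as in the lemma. In those steps we write $f$ for $\tilde f$.

**Step 1: minimizing the violation.** Put $T'=T+\eta^2$, $W(t)=e^{\lambda(T'-t)}$, and $\hat W(t)=e^{(\lambda+1)(T'-t)}$. For controls on $[0,T']$, define
$$E(v)=\max_{t\le T',\ i}\ \hat W(t)\,\big(\beta-h_i(\phi_x^v(t))\big)^+ .$$
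Convergence of controls in $L^1$ implies uniform convergence of their trajectories. Hence $d_{T'}$ is a complete metric on controls modulo null sets, and $E$ is continuous.

The control $u$ can violate the margin only during the last $\eta^2$ units of time. Thus $E(u)\le C_1\eta^2$, where $C_1$ depends only on $\lambda$, $h$, and the nominal dynamics. Ekeland's principle gives $v$ with $d_{T'}(u,v)\le C_1\eta$ that minimizes $E+\eta\,d_{T'}(v,\cdot)$.

If $E(v)=0$, the conclusion of the lemma holds. Suppose from now on that $E(v)>0$, and write $y=\phi_x^v$. The function $|y-\phi_x^u|$ is uniformly Lipschitz, vanishes at $0$, and has integral at most $C_1\eta$. Consequently, $y$ stays within $O(\sqrt\eta)$ of $Y$ on $[0,T']$.

**Step 2: an approximate multiplier.** Set $F=D_xf(y,v)$. For a control $w$, define
$$\Delta_w=f(y,w)-f(y,v),\qquad c_w=\int_0^{T'}W\,|w-v|\,dt,$$
and let $\xi_w$ solve $\dot\xi=F\xi+\Delta_w$ with $\xi(0)=0$.

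For any integrable vector function $g$, any $\varepsilon\in(0,1)$, and any $\delta>0$, there is a measurable set $J$ with
$$\sup_{t\le T'}\Big|\int_0^t(\mathbf 1_J-\varepsilon)\,g\Big|\le\delta.\tag{6}$$
Indeed, take the first $\varepsilon$-fraction of each cell of a fine uniform partition. This works for continuous $g$, and for general $g$ by density.

Apply (6) with $\delta=\varepsilon^2$ and $g=(1,\Delta_w,W|w-v|)$. Let $v_\varepsilon$ equal $w$ on $J$ and $v$ elsewhere. As $\varepsilon\to0$, Gronwall's inequality gives
$$\phi_x^{v_\varepsilon}=y+\varepsilon\xi_w+o(\varepsilon)\ \text{ uniformly},\qquad d_{T'}(v,v_\varepsilon)=\varepsilon\Big(\int W|\xi_w|+c_w\Big)+o(\varepsilon).$$
Let $\mathcal A$ be the compact set of pairs $(t,i)$ that attain $E(v)$. Minimality of $v$ implies
$$\max_{(t,i)\in\mathcal A}\big[-\hat W(t)\,\nabla h_i(y(t))\cdot\xi_w(t)\big]+\eta\int W|\xi_w|+\eta\,c_w\ge0.\tag{7}$$

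Inequality (7) extends to the closure of $\{(\xi_w,c_w)\}$ in $C([0,T'];\mathbb R^n)\times\mathbb R$. This closure is convex, as one sees by mixing two controls on a set given by (6).

Write the first term of (7) as a maximum over probability measures $P$ on $\mathcal A$. Write the second as the maximum of $\eta\int W\zeta\cdot\xi_w$ over measurable $\zeta$ with $|\zeta|\le1$. Both sets are convex and weak-* compact. The minimax theorem gives one pair $(P,\zeta)$ that works for all $w$. With $\nu_i(dt)=\hat W(t)P(dt,i)$, this reads
$$\int\xi_w\cdot Dh(y)^\top d\nu-\eta\int W\,\zeta\cdot\xi_w\,dt\le\eta\,c_w.\tag{8}$$
Because $E(v)>0$, the measure $\nu_i$ is carried by $\{t:h_i(y(t))<\beta\}$.

Define $q$ by the linear equation
$$q(t)=\int_t^{T'}\big(F^\top q-\eta W\zeta\big)\,ds+\int_{[t,T']}Dh(y)^\top d\nu.\tag{9}$$
Compute $\int q\cdot\dot\xi_w$ by Fubini's theorem. This shows that the left side of (8) equals $\int q\cdot\Delta_w$. Hence
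$$\int_0^{T'}q\cdot\big(f(y,w)-f(y,v)\big)\,dt\le\eta\int_0^{T'}W|w-v|\,dt\qquad\text{for all }w.\tag{10}$$

Let $N$ be the size of $(q,\nu)$, and put $M=\sup_tN(t)/W(t)<\infty$. Split $[0,T']$ into unit intervals starting from the right. Since $P$ has mass one,
$$1=\int\hat W^{-1}\,d|\nu|\le\sum_{j\ge0}e^{-(\lambda+1)j}\,Me^{\lambda(j+1)}\le2e^\lambda M.\tag{11}$$
Thus $M$ has a lower bound that does not depend on the horizon.

**Step 3: rescaling.** Suppose that the lemma is false. Then the objects of Step 2 exist for a sequence $\eta_k\to0$, with $T_k'\to\infty$. Choose $s_k$ with $N_k(s_k)\ge M_kW_k(s_k)/2$. After passing to a subsequence, one of the following cases holds.

- The sequence $s_k$ is bounded. Put $o_k=0$ and $I=[0,\infty)$.
- The sequence $T'_k-s_k$ is bounded. Put $o_k=T'_k$ and $I=(-\infty,0]$.
- Both sequences tend to infinity. Put $o_k=s_k$ and $I=\mathbb R$.

Divide $(q_k,\nu_k)$ by $M_kW_k(o_k)$, and move the time origin to $o_k$. The new time intervals exhaust $I$, the shifted $s_k$ are bounded, and
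$$N_k(t)\le e^{-\lambda t},\qquad N_k(s_k)\ge\tfrac12e^{-\lambda s_k}.\tag{12}$$
By (11), the factor $\eta W$ in (9) and (10) becomes at most $2e^\lambda\eta_ke^{-\lambda t}$. This tends to zero locally uniformly.

**Step 4: the limit.** By Arzelà–Ascoli and compactness of relaxed controls, a subsequence of $y_k$ converges locally uniformly to an arc $y$ of the nominal system. Moreover, $\dot y_k\to\dot y$ and $F_k\to F$ weak-* on compact intervals. The arc lies in $Y$. In the first case of Step 3, it starts in $\overline{\mathcal X_0}$.

By (9) and (12), the measures $\nu_k$ and the total variations of $q_k$ are locally bounded, uniformly in $k$. Along a further subsequence, $\nu_k\to\nu$ vaguely on $I$, and $q_k\to q$ pointwise by Helly's theorem. In particular, $q_k\to q$ in $L^1_{\rm loc}$. We now check Definition 2.

Since $\beta_k\to0$, the measure $\nu_i$ vanishes where $h_i(y)>0$. This is property 1.

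Equation (9) gives (1) in the limit whenever $s$ and $t$ are not atoms of $\nu$. We redefine $q$ at the countably many atoms so that (1) holds everywhere. If $I=(-\infty,0]$, then (9) itself passes to the limit at every time that is not an atom, and this gives property 4.

In (10), take $w$ equal to a constant $w_0$ on a compact interval $J\subset I$, and equal to $v_k$ elsewhere. In the limit,
$$\int_Jq\cdot\big(f(y,w_0)-\dot y\big)\,dt\le0 .$$
Let $J$ vary, and let $w_0$ range over a countable dense subset of $\mathcal U$. Since $\dot y$ is an average of the vectors $f(y,w)$, this gives property 3.

The multiplier is $\lambda$-bounded by (12) and (1). Suppose that it is zero. Then $\nu_k$ tends to zero in mass on compact sets, and $q_k\to0$ pointwise. By (9), the variation of $q_k$ on compact sets also tends to zero. Hence $N_k\to0$ locally uniformly, which contradicts (12).

We have found a nonzero $\lambda$-bounded multiplier, contrary to $\mathcal F(Y,\mathcal X_0)$. ∎

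### B. Proof of Theorem 2

For $q\ne0$, write
$$q(t)=e^{-A^\top t}q,\qquad\varphi_i(t)=q(t)\cdot b_i,\qquad u_i^q=-\operatorname{sign}\varphi_i .$$
By controllability, each $\varphi_i$ is a nonzero analytic function. For every control $u$,
$$q\cdot\big(z(u^q)-z(u)\big)=\sum_i\int_0^\infty|\varphi_i|\,|u_i-u_i^q|\,dt.\tag{13}$$
Thus $z(u^q)$ maximizes $q\cdot z$ over $Z$. If $x\in\partial Z$ has outer normal $q$, then $u^q$ is its only safe control, up to null sets.

We use the bound $\|e^{-At}\|\le Ce^{-\mu't}$, valid for $t\ge0$ and each $\mu'<\mu$. We also need an inequality of Remez type.

**Lemma 3.** There is $c>0$ such that, for all $q$, all $i$, and all measurable $g:[0,1]\to[0,2]$,
$$\int_0^1|\varphi_i|\,g\ge c\,|q|\Big(\int_0^1g\Big)^n .$$

*Proof.* Let $|q|=1$ and $\delta=\frac14\int g>0$. By controllability and compactness, $\max_{j<n}|\varphi_i^{(j)}|$ has a positive lower bound on $[0,1]$, uniformly in $q$. The derivatives up to order $n$ are uniformly bounded above. Hence $[0,1]$ splits into a fixed number $k$ of intervals, on each of which $|\varphi_i^{(j)}|\ge c$ for some $j<n$.

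A set $J\subset[0,1]$ of measure at least $\delta$ contains, within one of these intervals, $n$ points at mutual distances at least $\delta/(2nk)$. The divided difference of $\varphi_i$ at $j+1$ of them equals $\varphi_i^{(j)}(\xi)/j!$ for some $\xi$ in that interval. It follows that $\sup_J|\varphi_i|\ge2c'\delta^{n-1}$, with $c'>0$ independent of $q$ and $g$.

Therefore $\{|\varphi_i|\le c'\delta^{n-1}\}$ has measure less than $\delta$, and $\int|\varphi_i|g\ge c'\delta^{n-1}(4\delta-2\delta)$. ∎

By Theorem 1, the first-order condition implies finiteness of $p^\star(\mathcal X_0)$. Four statements remain.

**1) If $\lambda<\mu$, the first-order condition holds.** Arcs on $[0,\infty)$ were treated, for every $\lambda$, in the proof of Proposition 1. Suppose that $I$ is unbounded below. For $t<0$,
$$x(t)=e^{At}x(0)-\int_0^{-t}e^{-As}Bu(t+s)\,ds .$$
The first term tends to zero as $t\to-\infty$, and the second, with its sign, lies in $Z$. Since $h>0$ on $Z$, the measure $\nu$ vanishes on some half-line $(-\infty,t_0]$.

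Choose $\mu'\in(\lambda,\mu)$. For $s<t\le t_0$, a $\lambda$-bounded multiplier satisfies
$$|q(t)|\le Ce^{-\mu'(t-s)}|q(s)|\le Ce^{-\mu'(t-s)}e^{-\lambda s}.$$
Letting $s\to-\infty$ gives $q=0$ on that half-line. The function $\psi$ from Proposition 1 is nonnegative and nonincreasing, so it vanishes everywhere. Hence the multiplier is zero.

**2) If $\lambda\ge\mu$, the reward $r=\operatorname{dist}(x,Z)$ has $p^\star(\{x_0\})=\infty$ for every $x_0\in\operatorname{int}Z$.** Here $V=0$. Take an eigenvector of $A^\top$ whose eigenvalue has real part $\mu$, and let $q\neq0$ be its real or imaginary part. Then $ce^{-\mu t}\le|q(t)|\le Ce^{-\mu t}$.

The compact convex sets $\{z(u):u=u^q\text{ on }[t_1,\infty)\}$ converge to $Z$ in Hausdorff distance as $t_1\to\infty$. We can therefore fix $t_1$ so that this set contains a ball around $x_0$.

Fix a small $\delta>0$ and put $e_T=\delta\,q(T)/|q(T)|$. For large $T$, there is a control $u$, equal to $u^q$ after $t_1$, with $z(u)=x_0-e^{-AT}e_T$. Let $y$ be its trajectory from $z(u)$. Its trajectory from $x_0$ is
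$$x(t)=y(t)+e^{-A(T-t)}e_T .$$
This trajectory is unsafe. It does not fail before $T$, provided that $\delta$ is small enough, independently of $T$.

For $t\in[t_1,T]$, the point $y(t)$ maximizes $q(t)\cdot z$ over $Z$. Also, $q(t)\cdot(x(t)-y(t))=\delta|q(T)|$. Therefore
$$\operatorname{dist}(x(t),Z)\ge\delta\,\frac{|q(T)|}{|q(t)|}\ge ce^{-\mu(T-t)} .$$
It follows that $G/\rho\ge c(T-t_1)$, which is unbounded.

**3) If $\lambda<\mu/n$, then $\Gamma(Z)<\infty$.** Fix $\mu'\in(n\lambda,\mu)$. Take an unsafe trajectory $(x,u)$ from $Z$, and move the time origin to its last time in $Z$. Let $T$ be the remaining time to failure, and let $q$ be an outer normal at $x(0)\in\partial Z$. We repair the trajectory by applying $v=u^q$ from time $0$, and denote the resulting safe trajectory by $y$.

Differentiating $q(t)\cdot(x(t)-y(t))$ gives
$$\sum_i\int_0^T|\varphi_i|\,|u_i-v_i|\,dt=q(T)\cdot\big(x(T)-y(T)\big)\le C|q(T)| .$$
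For $t\in[0,T]$, apply Lemma 3 with $q(t)$ in place of $q$. This yields
$$\int_t^{\min(t+1,T)}|u-v|\le C\Big(\frac{|q(T)|}{|q(t)|}\Big)^{1/n}\le Ce^{-\mu'(T-t)/n}.$$
Summing over integers $t$ gives $\int_0^Te^{\lambda(T-t)}|u-v|\,dt\le C$, because $\lambda<\mu'/n$.

Solving the state equation backward from $T$ gives
$$|x(t)-y(t)|\le Ce^{-\mu'(T-t)}+C\int_t^Te^{-\mu'(s-t)}|u(s)-v(s)|\,ds .$$
Multiply by $e^{\lambda(T-t)}$ and integrate. Fubini's theorem and $\lambda<\mu'$ give $d_T(u,v)\le C$, with $C$ independent of the trajectory.

**4) If $\lambda>\mu/n$, the reward $r=1-u_1^2$ has $p^\star(Z)=\infty$.** Safe controls from $\partial Z$ satisfy $|u_1|=1$ almost everywhere. Hence $V=0$ on $\partial Z$.

Choose $q\ne0$ orthogonal to $b_1,Ab_1,\dots,A^{n-2}b_1$. Then $|\varphi_1(t)|\le Ct^{n-1}$ on $[0,1]$. For small $\delta>0$, let $u$ equal $u^q$, except that $u_1=0$ on $[0,\delta]$. This control is not bang-bang, so $z(u)\in\operatorname{int}Z$. By (13),
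$$\max_{z\in Z}q\cdot z-q\cdot z(u)\le C\delta^n.\tag{14}$$

Take an eigenvector of $A$ whose eigenvalue has real part $\mu$, and let $\mathcal E$ be the span of its real and imaginary parts. The matrix $(q\cdot A^{i+j}b_1)_{0\le i,j<n}$ vanishes above its antidiagonal. Its antidiagonal entries are nonzero by controllability, so it is invertible. Hence the vectors $(A^\top)^iq$ span $\mathbb R^n$, and $q$ is not orthogonal to the invariant subspace $\mathcal E$. Fix $e_0\in\mathcal E$ with $q\cdot e_0=1$.

By (14), there is $\varepsilon\in(0,C\delta^n]$ such that $x=z(u)+\varepsilon e_0\in\partial Z$. The control $u$ is unsafe for $x$, and its trajectory stays within $C\varepsilon e^{\mu t}$ of $Z$. Thus
$$t_f\ge\mu^{-1}\log(c/\delta^n),\qquad G(x,u)\ge e^{-\lambda}\delta .$$
We conclude that $G/\rho\ge c\,\delta^{1-n\lambda/\mu}$, which tends to infinity as $\delta\to0$. ∎

### C. Discrete Time

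Let $x_{t+1}=f(x_t,u_t)$, where $f$ is $C^1$ in both arguments and $\mathcal U$ is compact and convex. Put $\gamma=e^{-\lambda}$. The return is now a sum over $t<t_f$, and $d_T$ is a sum over $t\le T$. Lemma 1 holds with $\tau$ replaced by $1/(1-\gamma)$.

Arcs are solutions $(x_t,u_t)$ indexed by $\mathbb Z$, $-\mathbb N$, or $\mathbb N$. An arc lies in $Y$ if all its states do, except possibly a final one. A multiplier satisfies
$$q_t=D_xf(x_t,u_t)^\top q_{t+1}+Dh(x_t)^\top\nu_t,$$
$$q_{t+1}\cdot D_uf(x_t,u_t)(w-u_t)\le0\qquad\text{for all }w\in\mathcal U.$$
Here $\nu_t\ge0$, with $\nu_{t,i}=0$ whenever $h_i(x_t)>0$, and $q$ is zero after a final index. Its size is $N(t)=|q_t|+|\nu_t|$. Definition 3 is otherwise unchanged.

**Theorem 4.** With these definitions, Theorem 1(i) holds in discrete time.

*Proof.* Lemma 2 is replaced by the following claim, for some $\eta\in(0,1)$. Let $T\ge1/\eta$, $\beta\in(0,\eta]$, and $\beta'\le\beta$. Suppose that a trajectory from $\mathcal X_0$ stays within $\eta$ of $Y$ and has $h(x_t)\ge\beta$ for $t<T$. Suppose also that $h(x_T)\ge\beta'-\eta^2$. Then some control at $d_T$-distance at most $\eta$ has $h(x_t)\ge\beta$ for $t<T$ and $h(x_T)\ge\beta'$.

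To prove the claim, take $T'=T$ in Appendix A, and use the margin $\beta'$ at time $T$ in the definition of $E$. Then $E(u)\le\eta^2$, so Ekeland's principle gives $d_T(u,v)\le\eta$.

If $E(v)>0$, use the variations $v+\varepsilon(w-v)$ in Step 2. They give (7), with sums in place of integrals and with
$$\xi_{t+1}=F_t\xi_t+\Delta_w(t),\qquad\Delta_w(t)=D_uf(y_t,v_t)(w_t-v_t).$$
Since $\xi_w$ is affine in $w$ and $c_w$ is convex, the minimax theorem gives (8). Define
$$q_t=F_t^\top q_{t+1}+Dh(y_t)^\top\nu_t-\eta W(t)\zeta_t,\qquad q_{T+1}=0 .$$
Summation by parts gives $\sum_tq_{t+1}\cdot\Delta_w(t)\le\eta c_w$ for all $w$.

The bound (11) and the rescaling in Step 3 are unchanged. If the claim failed along a sequence $\eta_k\to0$, a diagonal subsequence would converge at every index to an arc in $Y$ with a $\lambda$-bounded multiplier. The shifted integers $s_k$ are constant along a subsequence, so (12) makes this multiplier nonzero. This contradiction proves the claim.

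The function $h$ is bounded on $f(K\times\mathcal U)$. We can therefore raise $\beta'$ to $\beta$ in at most $C/\eta^2$ applications of the claim. This extends the safe horizon by one step at $d_T$-cost at most $C/\eta$.

Choose an integer $S\ge1/\eta$ as in the proof of Theorem 1. Before each application, test whether $x_{T-S}$ is viable. If it is, stop and switch to a safe control at that time. If it is not, the states before time $T$ lie in $Y_S$, and the claim applies. The discounted costs sum to at most
$$\frac C\eta\sum_{T\ge t_f}e^{-\lambda T}=O(e^{-\lambda t_f}).$$
A final switch adds $O(e^{\lambda S}e^{-\lambda t_f})$. If there is no switch, the controls converge at every index to one that keeps $h\ge\beta$ forever. Failures with $t_f\le S$ have bounded repair cost directly. Hence $\Gamma(\mathcal X_0)<\infty$. ∎
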